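# Hölder Immersions of Generic Chaotic Systems into Analytic Systems, with Implications to Learning Quadratic Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic and polynomial liftings are a common alternative to linear immersions, which multiple limit sets can obstruct. We study how far such liftings reach when the immersion is Hölder continuous. We prove that for a $C^r$-generic system, $1\le r\le\infty$, every Hölder immersion into a real-analytic system of any finite dimension collapses every horseshoe to a point. We also construct Hölder immersions into quadratic systems on compact connected trapping regions with finitely many chain components. For generic systems whose chain recurrent set in such a region is hyperbolic, the two results give a complete classification. With one limit set, a one-to-one Hölder immersion into a linear system exists. With finitely many but more than one, a quadratic system suffices and a linear one does not. Otherwise there are uncountably many, and no analytic system suffices. We derive a consequence for learning, and show that almost every member of an explicit family of analytic time changes of the Lorenz system has no one-to-one Hölder immersion into a polynomial system.

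## 1 Introduction

A lifting method represents a nonlinear system by a simpler system in more variables. In Koopman theory the simpler system is linear. Liu, Ozay and Sontag [18] identified a basic limitation of this choice. On a path-connected domain with precompact trajectories and countably many $\omega$-limit sets, every continuous linear immersion sends all these sets to the same image.

A natural response is to allow a mild nonlinearity in the lifted system. Many models become exactly quadratic once auxiliary variables are added [14, 21], and this observation underlies methods that learn quadratic dynamics from data [23]. Goyal and Benner [10] work from the hypothesis that sufficiently smooth systems are quadratic in suitable coordinates, which they learn with a neural network. Since a quadratic system can have several attractors and can be chaotic, the obstruction of [18] disappears. This raises the question of whether another one takes its place.

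We show that one does, and that it lies in the case left out of [18], that of uncountably many limit sets. Our contributions are the following.

- For a $C^r$-generic system, every Hölder immersion into a finite-dimensional real-analytic system is constant on every horseshoe (Section 3).
- For generic systems with hyperbolic chain recurrent set in a trapping region, one quadratic immersion retains everything that any Hölder immersion into an analytic system can retain. The number of limit sets decides whether a one-to-one Hölder lifting can be linear, must be at least quadratic, or cannot be analytic (Section 3).
- For generic systems, polynomial models of bounded size with uniformly Hölder encoders collapse horseshoes as their errors on dense data tend to zero (Section 4).
- The obstruction extends to $C^\infty$ targets when $r<\infty$, and to random analytic time changes when the targets have finitely many parameters (Section 5).

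The Hölder assumption covers smooth dictionaries and locally Lipschitz neural encoders. We do not settle the corresponding non-existence question for immersions that are merely continuous.

**Related work:** One-to-one linear immersions are studied in [1, 16, 17, 18]. For polynomial immersions that must reproduce a *prescribed output*, existence is governed by differential algebra [21]; see [11] for a recent development. We prescribe no output, so the flow-box theorem removes every local obstruction at regular points. To our knowledge, Theorem 1 is new even for $C^\infty$ immersions.

Entropy theory gives a different obstruction in finite smoothness: $C^\infty$ maps are asymptotically entropy expansive [4], while some $C^r$ diffeomorphisms are not [20]. That obstruction applies neither to $C^\infty$ systems nor to hyperbolic sets.

Our proofs borrow several ideas. Lemma 1 is a version of the horseshoe approximation of Katok [13] and Cao, Pesin and Zhao [5], for which we give a short proof. The comparison of Hölder sections along shadowing orbits comes from Livšic theory [12, 19]. The final count uses the metric entropy method of Vitushkin and of Kolmogorov and Tikhomirov [15]. The quadratic construction starts from Conley's Lyapunov functions [6].

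**Notation:** The space of $C^r$ vector fields on $\mathcal M$, with the compact-open $C^r$ topology, is $\mathfrak X^r$. A property is *generic* if it holds on a residual subset. We write $\Sigma=\{0,1\}^{\mathbb Z}$ and $\sigma$ for the left shift. A map $e$ on $\Sigma$ is *$(H,\theta)$-Hölder*, where $0<\theta<1$, if $|e(x)-e(y)|\le H\theta^m$ whenever $x_i=y_i$ for $|i|<m$. For words $\alpha,\beta$ of common length $\ell$, the set $\Sigma(\alpha,\beta)$ consists of the sequences that read $\alpha$ or $\beta$ on every interval $[j\ell,(j+1)\ell)$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Problem Statement

Let $\mathcal M$ be a second countable smooth manifold of dimension $n$. Consider
$$\dot\xi=f(\xi),\qquad f\in\mathfrak X^1,\tag{1}$$
with solutions $\varphi_t(\xi)$. A *target* is a system $\dot z=g(z)$ on an open set $\mathcal Z\subseteq\mathbb R^D$, with solutions $\psi^g_t(z)$. It is *analytic* if $g$ is real-analytic, and *quadratic* if $g$ is a polynomial of degree at most two.

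**Definition 1.** Let $\mathcal X\subseteq\mathcal M$ be compact and forward invariant. A map $F:\mathcal X\to\mathcal Z$ is an *immersion* if
$$F(\varphi_t(\xi))=\psi_t^g(F(\xi))\qquad\text{for all }\xi\in\mathcal X,\ t\ge0.$$
It is a *Hölder immersion* if it is Hölder continuous with some positive exponent.

As in [18], nothing is required of the derivative of $F$. The next example shows that $f$ need not have any algebraic structure in order to have a quadratic lifting.

**Example 1.** Let $f$ be any $C^1$ function on $[0,1]$ that vanishes at the endpoints and is negative between them. Let $t(\xi)$ be the time at which the trajectory of $\xi$ passes $1/2$, with $t(0)=-\infty$ and $t(1)=\infty$. Then $F=(1+e^{-t})^{-1}$ is a one-to-one immersion into $\dot u=-u(1-u)$. By [18], no continuous one-to-one linear immersion exists.

> **Problem:** Which systems admit one-to-one Hölder immersions into quadratic, or more generally analytic, systems? When none exists, which states must be identified?

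### 2.2 Technical Definitions

**Definition 2.** A *horseshoe* of $f$ is a compact hyperbolic invariant set $\Lambda$ without equilibria for which there is a smooth transversal hypersurface $S$ with two properties. First, $\Lambda\cap S$ is compact and meets every trajectory in $\Lambda$. Second, a homeomorphism $\pi:\Sigma\to\Lambda\cap S$ conjugates $\sigma$ to the first return map. We write $\tau(x)$ for the return time of $\pi(x)$.

We use the following standard consequences of hyperbolicity; see [7].

- **(H1)** The maps $\pi$ and $\tau$ are Hölder.
- **(H2)** A horseshoe has a locally unique continuation $(\Lambda_f,\pi_f,\tau_f)$, depending continuously on $f$ in an open set $\mathcal U\subseteq\mathfrak X^r$. The triples $(f,\pi,\tau)$ form a separable metric space, so countably many such continuations contain all horseshoes of all $f\in\mathfrak X^r$.
- **(H3)** After shrinking $\mathcal U$, there is $C_0$ such that distinct closed orbits in $\Lambda_f$ whose itineraries have a common period $p$ are at distance at least $e^{-C_0p}$. Indeed, the return map is Lipschitz and the sets $\pi\{x_0=0\}$ and $\pi\{x_0=1\}$ are a positive distance apart.
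- **(H4)** Call a homoclinic class *nontrivial* if it is not a single closed orbit. Any two open sets meeting such a class are met by a common horseshoe contained in it.

For a periodic sequence $x$ of period $p$, put
$$\bar\tau(x)=\frac1p\sum_{i=0}^{p-1}\tau(\sigma^ix).$$
These normalized periods are the invariants behind our obstruction.

**Definition 3.** A *trapping region* is a compact connected smooth $n$-dimensional submanifold $\mathcal X$, with possibly empty boundary, such that $f$ points strictly inward on $\partial\mathcal X$. Its *chain components* are the connected components of the chain recurrent set in $\mathcal X$. A chain component is *simple* if it is an equilibrium or a hyperbolic closed orbit.

We impose no hyperbolicity on the target. The following lemma supplies a substitute on a smaller horseshoe. For $A:\Sigma\to GL(d,\mathbb R)$, write $A^k(x)=A(\sigma^{k-1}x)\cdots A(x)$ and $A^{-k}(x)=A^k(\sigma^{-k}x)^{-1}$.

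**Lemma 1.** *Let $A$ be Hölder, and suppose $\delta$ is not a Lyapunov exponent of $A$ for the uniform Bernoulli measure. Then there are $k\ge1$ and distinct words $\alpha,\beta$, of a common length divisible by $k$, such that*
$$4|v|\le\max\{e^{-\delta k}|A^k(y)v|,\ e^{\delta k}|A^{-k}(y)v|\}\tag{2}$$
*for all $v\in\mathbb R^d$ and all $y=\sigma^{jk}x$ with $x\in\Sigma(\alpha,\beta)$ and $j\in\mathbb Z$.*

**Proof.** Replacing $A$ by $e^{-\delta}A$, assume $\delta=0$. Set
$$m_k(y)=\min_{|v|=1}\max\{|A^k(y)v|,|A^{-k}(y)v|\}.$$
By Oseledets' theorem [22], for almost every $y$ there is a splitting $\mathbb R^d=E^-\oplus E^+$ such that $A^k(y)$ exponentially contracts $E^-$ and expands $E^+$, while $A^{-k}(y)$ does the reverse. The two components of a unit vector are bounded by a constant depending on $y$, and one has norm at least $1/2$. Hence $m_k\to\infty$ almost everywhere.

Let $A^{\pm1}$ be $(H,\theta)$-Hölder and bounded by $B\ge1$. If $y$ and $y'$ agree on $[-Lk,Lk)$, telescoping the products gives
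$$|m_k(y)-m_k(y')|\le kB^kH\theta^{(L-1)k}.$$
Fix $L$ with $B\theta^{L-1}<1$. The right side is then at most $1$ for large $k$.

Call a word on $[-Lk,Lk)$ *good* if its cylinder contains a point with $m_k\ge5$. For large $k$ we have $m_k\ge4$ on every good cylinder. The proportion $b_k$ of words that are not good tends to zero.

Choose $\alpha,\beta$ of length $2Lk$ independently and uniformly. In any concatenation, a window of length $2Lk$ starting at a multiple of $k$ is a suffix of one of these words followed by the complementary prefix of one of them. There are at most $8L$ such windows, and each is uniformly distributed. So, with probability at least $1-8Lb_k-2^{-2Lk}$, all are good and $\alpha\ne\beta$. This probability is positive for large $k$. $\square$

## 3 Main Theorem

**Theorem 1.** *For each $1\le r\le\infty$ there is a residual set $\mathcal G^r\subseteq\mathfrak X^r$ with the following property. Suppose that:*

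- *(G1) $f\in\mathcal G^r$;*
- *(G2) $\Lambda$ is a horseshoe or a compact nontrivial homoclinic class of $f$;*
- *(G3) $F$ is a Hölder immersion of (1) on $\Lambda$ into an analytic system of any finite dimension.*

*Then $F(\Lambda)$ is a single equilibrium.*

The proof is in Appendix A. Its main step is a rigidity estimate. Near any nonconstant Hölder immersion, all the periods of a suitable smaller horseshoe are determined, in a Hölder manner, by the target vector field and the image of one point. Analytic targets therefore produce far fewer patterns of periods than smooth systems do.

**Corollary 1.** *If $f\in\mathcal G^r$ has a horseshoe in $\mathcal X$, then (1) on $\mathcal X$ has no one-to-one Hölder immersion into any finite-dimensional quadratic, polynomial, rational or analytic system.*

The systems with a horseshoe form an open set, which is nonempty when $n\ge3$. In the opposite direction we have the following construction, which needs no genericity.

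**Theorem 2.** *Let $f$ be $C^1$, and let $\mathcal X$ be a trapping region with $q<\infty$ chain components. There is a Hölder immersion $F_*$ of (1) on $\mathcal X$ into a quadratic system of dimension at most $2q(2n+3)$ such that two distinct states have the same image exactly when they lie in the same non-simple chain component. If $q=1$ and the component is simple, a one-to-one Hölder linear immersion exists.*

The proof is in Appendix B. The last sentence is a version of known global linearization results [16, 17]. Together, the two theorems solve our problem for generic hyperbolic systems.

**Theorem 3.** *Let $f\in\mathcal G^r$, and let $\mathcal X$ be a trapping region in which the chain recurrent set is hyperbolic. Then every Hölder immersion of (1) on $\mathcal X$ into an analytic system is a continuous function of $F_*$. Moreover, exactly one of the following holds.*

1. *There is one $\omega$-limit set, and a one-to-one Hölder linear immersion exists.*
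2. *There are finitely many $\omega$-limit sets, at least two. A one-to-one Hölder immersion into a quadratic system exists, but no continuous one-to-one linear immersion does.*
3. *There are uncountably many $\omega$-limit sets, and no one-to-one Hölder immersion into an analytic system exists.*

**Proof.** By spectral decomposition [7], there are finitely many chain components, each either simple or a nontrivial homoclinic class. By Theorems 1 and 2, every Hölder immersion into an analytic system is constant on the fibers of $F_*$. Since $\mathcal X$ is compact, it factors continuously through $F_*$.

If all components are simple, they are the $\omega$-limit sets. Theorem 2 and the result of [18] recalled in the introduction then give case 1 or 2. Otherwise there is a horseshoe. It contains uncountably many minimal sets, and Corollary 1 gives case 3. $\square$

**Corollary 2.** *A $C^1$-generic system on a closed connected three-dimensional manifold admits a one-to-one Hölder immersion into a quadratic system if and only if it has at most countably many $\omega$-limit sets. Otherwise it admits none into any analytic system.*

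**Proof.** By Gan and Yang [9], the systems that are Morse–Smale or have a horseshoe form a $C^1$-dense set, and this set is open. Apply Theorem 2 to the former and Corollary 1 to the latter. $\square$

**Example 2.** Consider $\ddot\xi+\dot\xi+V'(\xi)=0$, where $V$ is $C^2$ and has finitely many critical points. In any trapping region, the decrease of energy shows that the chain recurrent set consists of the equilibria. Theorem 2 gives a one-to-one quadratic lifting there, even if $V$ is nowhere analytic and its critical points are degenerate.

**Remark 1.** Genericity cannot be dropped from Theorem 1. The Lorenz system is chaotic and already quadratic. Example 3 shows how fragile this is.

## 4 Implication for Learning Quadratic Immersions from Data

A learning algorithm returns an encoder $F_j$ and a model $g_j$ that fit observed transitions only approximately. Theorem 1 constrains the limit of this procedure.

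**Proposition 1.** *Let $f\in\mathcal G^r$ have a horseshoe $\Lambda$, and let $(\xi_l,t_l)_{l\ge1}$ be dense in $\Lambda\times[0,1]$. Let $F_j:\Lambda\to\mathbb R^D$ be uniformly bounded, with a common Hölder exponent and constant. Let $g_j$ be polynomial vector fields with bounded degrees and coefficients. If, for every $l$,*
$$\big|F_j(\varphi_{t_l}(\xi_l))-\psi^{g_j}_{t_l}(F_j(\xi_l))\big|\to0\qquad(j\to\infty),$$
*then $\operatorname{diam}F_j(\Lambda)\to0$.*

**Proof.** Every subsequence has a further subsequence along which $F_j$ converges uniformly to a Hölder map $F$ and $g_j$ converges to a polynomial field $g$. For some $t_0>0$, the corresponding solutions exist and converge uniformly on $[0,t_0]$. By density, $F\circ\varphi_t=\psi_t^g\circ F$ on $\Lambda$ for $0\le t\le t_0$, and by iteration for all $t\ge0$. By Theorem 1, $F$ is constant. $\square$

Thus, to drive the error to zero while resolving the horseshoe, an algorithm must give up a bound on the dimension, the degree, the coefficients or the Hölder regularity of the encoder.

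## 5 Extensions of the Main Theorem

### 5.1 Smooth Targets

**Theorem 4.** *If $r<\infty$, then $\mathcal G^r$ can be chosen so that Theorem 1 holds for all finite-dimensional $C^\infty$ targets.*

This is proved together with Theorem 1 in Appendix A.

### 5.2 Analytic Systems

An analytic system is its own analytic lifting, but it need not fit any model with finitely many parameters. A *model class* is a countable collection of families $g_\lambda(z)$, each of class $C^2$ in $(z,\lambda)$ on an open subset of some $\mathbb R^D\times\mathbb R^P$. For instance, all polynomial systems, rational systems and neural differential equations with $\tanh$ activations, of all sizes, together form one model class.

**Theorem 5.** *Fix a model class and a $C^1$ system on $\mathbb R^n$ with a horseshoe $\Lambda$. Let $a_\nu$, $\nu\in\mathbb N^n$, be independent and uniform on $[-1,1]$. Put*
$$b(\xi)=b_0+\sum_\nu a_\nu\frac{\xi^\nu}{\nu!},\qquad b_0>\max_{\xi\in\Lambda}e^{\|\xi\|_1}.$$
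*Almost surely, every Hölder immersion of $\dot\xi=f(\xi)/b(\xi)$ on $\Lambda$ into a member of the model class is constant.*

The proof is at the end of Appendix A.

**Example 3.** The Lorenz system with the classical parameters has a singular-hyperbolic attractor [24], which is a nontrivial homoclinic class [2] and so contains a horseshoe. Let $\mathcal X$ be a trapping ellipsoid, and take $b_0>\max_{\mathcal X}e^{\|\xi\|_1}$. The system $\dot\xi=f(\xi)/b(\xi)$ is analytic near $\mathcal X$ and has exactly the Lorenz phase portrait. Yet almost surely it has no one-to-one Hölder immersion into any polynomial system.

## 6 Conclusion

For generic systems with hyperbolic chain recurrent set, passing from linear to quadratic targets removes the obstruction created by finitely many limit sets. With Hölder immersions, passing further to analytic targets separates no additional states, because every chaotic component is collapsed.

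Three questions remain open here: whether Theorem 1 holds for merely continuous immersions, whether it holds for models of a single sampling time, and what happens for piecewise linear targets.

## A Proof of the Main Theorem

Fix positive integers $D,H$, a rational $\theta\in(0,1)$, and a finite union $K\subset\mathbb R^D$ of closed balls with rational centers and radii. There are countably many such choices.

A *realization* is a triple $(g,e,\tau)$, where $g$ is a $C^2$ vector field near $K$, $e:\Sigma\to K$ is $(H,\theta)$-Hölder, and $\tau:\Sigma\to(0,\infty)$ is Hölder, such that $g\circ e\not\equiv0$ and
$$\psi^g_{\tau(x)}(e(x))=e(\sigma x),\qquad \psi_t^g(e(x))\in\operatorname{int}K\quad(0\le t\le\tau(x)).$$
We identify fields that agree on $K$, and use the topology of uniform convergence of $g|_K$, $Dg|_K$, $e$ and $\tau$. The realizations then form a separable metric space. We write $\|\cdot\|$ for the supremum norm on $K$.

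A nonconstant Hölder immersion $F$ of a horseshoe into a $C^2$ target gives a realization $(g,F\circ\pi,\tau)$ for some choice of $D,H,\theta,K$. Indeed, if $g\circ F\circ\pi$ vanished identically, then $F\circ\pi$ would be continuous and shift invariant, and $F$ would be constant.

**Lemma 2 (rigidity of periods).** *For every realization $(g_0,e_0,\tau_0)$ there are a neighborhood $\mathcal N$, distinct words $\alpha,\beta$ of equal length, a point $x_*\in\Sigma$ and a constant $C$ with the following property. Any two realizations $(g_i,e_i,\tau_i)\in\mathcal N$, $i=1,2$, satisfy*
$$|\bar\tau_1(x)-\bar\tau_2(x)|\le C\varepsilon^{1/2},\qquad \varepsilon:=\|g_1-g_2\|+|e_1(x_*)-e_2(x_*)|,\tag{3}$$
*for every periodic $x\in\Sigma(\alpha,\beta)$.*

**Proof.** *Step 1: avoiding equilibria.* The set $\{x:g_0(e_0(x))\ne0\}$ is nonempty, open and shift invariant. It therefore contains every sequence in which a certain word $w$ occurs. Identify $\Sigma(w0,w1)$ with $\Sigma$, replacing $\sigma$ by $\sigma^{|w|+1}$ and summing the return times accordingly. This preserves the Hölder bound on $e$ and multiplies the normalized periods by a fixed factor. So we may assume that
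$$G(x):=g_0(e_0(x))\ne0\qquad\text{for all }x.$$

*Step 2: choosing the words.* Let $N_x=G(x)^\perp$, let $\Pi_x$ be the orthogonal projection onto $N_x$, and let $J(x)=D\psi^{g_0}_{\tau_0(x)}(e_0(x))$. Since $J(x)G(x)=G(\sigma x)$, the map
$$A(x)=\Pi_{\sigma x}J(x)|_{N_x}:N_x\to N_{\sigma x}$$
is invertible. The bundle $N$ has a Hölder orthonormal frame, obtained by choosing one on each of finitely many small cylinders. In this frame $A$ is a Hölder matrix function, because $g_0$ is $C^2$.

Choose $\delta>0$, not a Lyapunov exponent of $A$, with $e^{2\delta}\le\theta^{-1/2}$. Let $k,\alpha,\beta$ be given by Lemma 1. Let $\ell$ be the length of the words, and let $x_*\in\Sigma(\alpha,\beta)$ be the periodic repetition of $\alpha$. The constants below remain valid when $\mathcal N$ is shrunk, and we assume $\varepsilon\le1$.

*Step 3: sliding along trajectories.* For a realization $(g,e,\tau)$ close to $(g_0,e_0,\tau_0)$, the equation
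$$\langle\psi_s^g(e(x))-e_0(x),\,G(x)\rangle=0$$
has a unique small solution $s=s(x)$, since its $s$-derivative is close to $|G(x)|^2$. This solution depends in a Lipschitz manner on $e(x)$, on $e_0(x)$, and on $g$ in the norm $\|\cdot\|$. Put
$$\tilde e(x)=\psi^g_{s(x)}(e(x)),\qquad\tilde\tau=\tau+s\circ\sigma-s.$$
Then $\psi^g_{\tilde\tau(x)}(\tilde e(x))=\tilde e(\sigma x)$, and $\tilde\tau$ has the same periodic averages as $\tau$.

For the two given realizations, set $\Delta=\tilde e_1-\tilde e_2$ and $\chi=\tilde\tau_1-\tilde\tau_2$. Then
$$\Delta(x)\in N_x,\qquad \Delta\text{ is }(C,\theta)\text{-Hölder},\qquad|\Delta(x_*)|\le C\varepsilon.\tag{4}$$

Apply the mean value theorem to $(t,z)\mapsto\psi_t^{g_1}(z)$, and Gronwall's inequality to compare $g_1$ with $g_2$. This gives
$$\big|\Delta(\sigma x)-J(x)\Delta(x)-\chi(x)G(\sigma x)\big|\le\eta\big(|\Delta(x)|+|\chi(x)|\big)+C\varepsilon,$$
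where $\eta\to0$ as $\mathcal N$ shrinks. Taking components along $G(\sigma x)$ and along $N_{\sigma x}$ yields, for small $\eta$,
$$|\chi(x)|\le C(|\Delta(x)|+\varepsilon),\tag{5}$$
$$|\Delta(\sigma x)-A(x)\Delta(x)|\le C(\eta|\Delta(x)|+\varepsilon).\tag{6}$$

*Step 4: bounded differences grow slowly.* Let $y\in\Sigma(\alpha,\beta)$, and put $y^j=\sigma^{jk}y$ and $v_j=\Delta(y^j)$. Iterating (6) gives a constant $C_k$ such that, for $j\ge1$,
$$|A^k(y^j)v_j-v_{j+1}|\le C_k(\eta|v_j|+\varepsilon),$$
$$|A^{-k}(y^j)v_j-v_{j-1}|\le C_k(\eta|v_{j-1}|+\varepsilon).$$
Shrink $\mathcal N$ so that $C_k\eta\le1$. Put $\mu_j=e^{-\delta jk}|v_j|$ and $\mu=\sup_{j\ge0}\mu_j$, which is finite because $\Delta$ is bounded. By (2), for $j\ge1$,
$$4\mu_j\le\max\{\mu_{j+1},\mu_{j-1}\}+\mu+C_k\varepsilon\le2\mu+C_k\varepsilon.$$
Hence $\mu\le\mu_0+C_k\varepsilon$, that is,
$$|\Delta(\sigma^{jk}y)|\le e^{\delta jk}\big(|\Delta(y)|+C_k\varepsilon\big)\qquad(j\ge0).\tag{7}$$

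*Step 5: joining $x_*$ to any other sequence.* Let $x\in\Sigma(\alpha,\beta)$, and let $m$ be a positive multiple of $\ell$. Define $y\in\Sigma(\alpha,\beta)$ by $y_i=(x_*)_i$ for $i<m$ and $y_i=x_{i-2m}$ for $i\ge m$. By (4),
$$|\Delta(y)|\le C(\varepsilon+\theta^m),\qquad|\Delta(x)|\le|\Delta(\sigma^{2m}y)|+C\theta^m.$$
With (7) and the choice of $\delta$, this gives
$$|\Delta(x)|\le C\theta^{-m/2}(\varepsilon+\theta^m).$$
Take the least such $m$ with $\theta^m\le\varepsilon$, or let $m\to\infty$ if $\varepsilon=0$. We obtain $|\Delta(x)|\le C\varepsilon^{1/2}$.

By (6), a bound of the same form holds at $\sigma^ix$ for $0\le i<\ell$, and hence along the whole orbit of $x$. By (5), it holds for $\chi$ as well. Averaging over a period proves (3). $\square$

By separability, countably many neighborhoods from Lemma 2 cover all realizations. For each of them we have the following count.

Let $\mathcal T$ be a set of targets that can be covered by $N(\varepsilon)$ sets of $\|\cdot\|$-diameter $\varepsilon$. Consider a family of realizations in $\mathcal N$ with targets in $\mathcal T$, such that any two have normalized periods differing by at least $\zeta\in(0,1)$ at some periodic point of $\Sigma(\alpha,\beta)$. Covering $K$ by small cubes and applying (3), we see that the family has at most
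$$C\zeta^{-2D}N(c\zeta^2)\tag{8}$$
members.

**Proof of Theorems 1 and 4.** By (H4) and continuity, it suffices to treat horseshoes. Fix a continuation over $\mathcal U$ as in (H2) and (H3), and one of the neighborhoods $\mathcal N$, with words of length $\ell$. We use two classical covering estimates [15], both obtained by rounding Taylor coefficients on a grid.

- **(E1)** For fields with a holomorphic extension bounded by $m$ on the complex $1/m$-neighborhood of $K$, we have $\log N(\varepsilon)\le C(1+|\log\varepsilon|)^{D+1}$.
- **(E2)** For fields with $C^{s'}$ norm at most $m$ on $K$, we have $\log N(\varepsilon)\le C\varepsilon^{-D/s'}$.

For Theorem 1, let $\mathcal T$ be a class in (E1). For Theorem 4, let $\mathcal T$ be a class in (E2), with a fixed integer
$$s'\ge4D(r+2)C_0\ell/\log2.$$
As $m$ ranges over the positive integers, these classes cover all analytic targets, respectively all $C^\infty$ targets, defined near $K$.

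Let $\mathcal B$ be the set of $f\in\mathcal U$ for which some realization $(g,e,\tau_f)\in\mathcal N$ has $g\in\mathcal T$. Countably many such sets $\mathcal B$ contain every $f$ for which the conclusion fails. It remains to show that $\mathcal B$ is nowhere dense.

Suppose $\mathcal B$ is dense in a nonempty open set $\mathcal V\subseteq\mathcal U$, and take $f\in\mathcal V$. There are a finite $s$, equal to $r$ if $r<\infty$, and $c_1>0$ with the following property: $f/(1+h)\in\mathcal V$ for every smooth $h$ supported in a fixed compact neighborhood of $\Lambda_f$ with $\|h\|_{C^s}\le c_1$. This change of speed preserves the trajectories, and adds $\int_\gamma h\,dt$ to the period of each closed orbit $\gamma$.

The set $\Sigma(\alpha,\beta)$ contains $2^p$ sequences of period $p\ell$. They determine $Q_p\ge2^p/(p\ell)$ distinct closed orbits. Choose one point on each. By (H3), the balls of radius $\rho=e^{-C_0p\ell}/3$ around these points are disjoint, and each meets only its own orbit among the $Q_p$.

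In each ball place a nonnegative smooth bump that equals $c\rho^s$ on the concentric ball of half the radius. For small $c$, independent of large $p$, every sum $h$ of a subset of these bumps has $\|h\|_{C^s}\le c_1$. Each bump changes the normalized period of its own orbit by at least $c\rho^{s+1}/(p\ell)$. For large $p$ this exceeds $2\zeta_p$, where
$$\zeta_p=e^{-(s+2)C_0\ell p}.$$

We thus have $2^{Q_p}$ fields in $\mathcal V$, any two of which differ by more than $2\zeta_p$ in one of finitely many normalized periods. These periods depend continuously on the field. By density, there are $2^{Q_p}$ fields in $\mathcal B$ with the same property for $\zeta_p$. Now (8) gives
$$\frac{2^p}{p\ell}\log2\le\log N(c\zeta_p^2)+Cp.$$
The right side is $O(p^{D+1})$ under (E1), and $O(2^{p/2})$ under (E2) by the choice of $s'$. Both are impossible for large $p$. $\square$

**Proof of Theorem 5.** The function $b$ is positive near $\Lambda$. So $f/b$ has the same horseshoe and the same coding as $f$, with different return times.

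By countability, it suffices to consider one neighborhood $\mathcal N$ and one family $g_\lambda$, with $\lambda$ in a compact rational box in $\mathbb R^P$ on which $\lambda\mapsto g_\lambda|_K$ is Lipschitz. Choose $Q>2(P+D)$ distinct closed orbits $\gamma_1,\dots,\gamma_Q$ with itineraries in $\Sigma(\alpha,\beta)$. By (3), the vectors of their periods that occur for these realizations form a set covered by $O(\zeta^{-2(P+D)})$ balls of radius $\zeta$. Its closure is a deterministic Lebesgue-null subset of $\mathbb R^Q$.

For $f/b$, the vector of periods is a constant plus $\sum_\nu a_\nu V_\nu$, where
$$V_\nu=\Big(\int_{\gamma_i}\frac{\xi^\nu}{\nu!}\,dt\Big)_{i=1}^Q$$
and the integrals use the time of $f$. The orbits are disjoint and polynomials are dense in $C(\bigcup_i\gamma_i)$, so the vectors $V_\nu$ span $\mathbb R^Q$. Choose $Q$ of them forming a basis, and condition on all the other coefficients. The vector of periods is then uniform on a nondegenerate parallelepiped. It therefore lies in the null set with probability zero. $\square$

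## B Proof of Theorem 2

*Step 1: crossing times.* If $\partial\mathcal X\ne\emptyset$, join $\mathcal X$ by a collar to a second copy carrying $-f$, and extend the field so that it crosses the collar transversally. We may thus work on a closed connected manifold with chain components $\Omega_1,\dots,\Omega_{q'}$, where $q'\le2q$.

By Conley's theorem in its smooth form [3, 6, 8], there is a smooth function $V$ with $dV(f)<0$ off the chain recurrent set that takes distinct constant values on the components. Order the components and choose levels so that
$$V(\Omega_1)<c_1<V(\Omega_2)<\dots<c_{q'-1}<V(\Omega_{q'}).$$

Let $t_i(\xi)$ be the time at which the trajectory of $\xi$ crosses $\{V=c_i\}$. Set $t_i=\infty$ if the trajectory always stays above that level, and $t_i=-\infty$ if it always stays below. Put $t_0\equiv\infty$ and $t_{q'}\equiv-\infty$. Each $t_i$ is continuous into $[-\infty,\infty]$, and $t_i\circ\varphi_s=t_i-s$.

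For $T\ge1$, let $t_i^T$ be $t_i$ truncated to $[-T,T]$. By transversality, the implicit function theorem and Gronwall's inequality, $t_i^T$ is Lipschitz with constant $Ce^{CT}$.

We use the following criterion. If a function is within $Ce^{-cT}$ of a $Ce^{CT}$-Lipschitz function for every $T\ge1$, then it is Hölder. Indeed, its increment over a distance $d$ is at most $C(e^{CT}d+e^{-cT})$, and one takes $T$ to be a small multiple of $\log(1/d)$.

*Step 2: coordinates for nonrecurrent states.* Let $\iota$ be a smooth embedding of the manifold in $\mathbb R^{2n}$. For $0<i<q'$, define
$$u_i=\frac1{1+e^{-t_i}},\qquad y_i(\xi)=u_i(1-u_i)\,\iota\big(\varphi_{t_i(\xi)}(\xi)\big),$$
with $y_i=0$ when $t_i$ is infinite. Put $u_0=1$ and $u_{q'}=0$. Along trajectories,
$$\dot u_i=-u_i(1-u_i),\qquad\dot y_i=(2u_i-1)y_i.\tag{9}$$
Replacing $t_i$ by $t_i^T$ changes these functions by $O(e^{-T})$, so they are Hölder.

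*Step 3: phases of closed orbits.* Let $\Omega_j$ be a hyperbolic closed orbit with minimal period $2\pi/\omega_j$. It is a $C^2$ curve. Hence there is a complex $C^2$ function $\Theta_0$ on the manifold with $\Theta_0(\varphi_t(\xi_j))=e^{\mathrm i\omega_jt}$ for a chosen $\xi_j\in\Omega_j$. Put
$$\vartheta(\xi,t)=e^{-\mathrm i\omega_jt}\,\Theta_0(\varphi_t(\xi)).$$

For $t_j\le t\le t_{j-1}$, the trajectory lies in the compact slab between the levels adjacent to $\Omega_j$, whose maximal invariant set is $\Omega_j$. By hyperbolicity, its distance from $\Omega_j$ is at most $Ce^{-c\min\{t-t_j,\,t_{j-1}-t\}}$. The Lipschitz function $d\Theta_0(f)-\mathrm i\omega_j\Theta_0$ vanishes on $\Omega_j$, so
$$|\partial_t\vartheta(\xi,t)|\le Ce^{-c\min\{t-t_j,\,t_{j-1}-t\}}.\tag{10}$$

Let $w_j=u_{j-1}(1-u_j)$ and $m_T=(t_j^T+t_{j-1}^T)/2$. Suppose $w_j(\xi)\ge e^{-T/2}$, so that $t_j\le T/2$ and $t_{j-1}\ge-T/2$. Let $T'\ge T$. If neither time is truncated at $T$, then $m_{T'}=m_T$. Otherwise $[t_j^T,t_{j-1}^T]$ has length at least $T/2$, and both $m_T$ and $m_{T'}$ lie in $[t_j,t_{j-1}]$ at distance at least $T/4$ from its ends. In both cases (10) gives
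$$|\vartheta(\xi,m_T)-\vartheta(\xi,m_{T'})|\le Ce^{-cT}.\tag{11}$$

Thus $\Theta(\xi)=\lim_{T\to\infty}\vartheta(\xi,m_T(\xi))$ exists wherever $w_j>0$.

We claim that $\Theta\circ\varphi_s=e^{\mathrm i\omega_js}\Theta$. We have $\vartheta(\varphi_s(\xi),t)=e^{\mathrm i\omega_js}\vartheta(\xi,t+s)$, so we must compare the times $m_T(\xi)$ and $m_T(\varphi_s(\xi))+s$. If $t_j$ and $t_{j-1}$ are finite, these agree for large $T$. Otherwise their distances from both ends of $[t_j,t_{j-1}]$ tend to infinity, and (10) proves the claim.

Define $z_j=w_j\Theta$, with $z_j=0$ where $w_j=0$. By (9),
$$\dot z_j=(\mathrm i\omega_j+u_{j-1}+u_j-1)z_j.\tag{12}$$
Let $w_j^T$ be formed from the truncated times. The function $w_j^T\vartheta(\cdot,m_T)$ is $Ce^{CT}$-Lipschitz. It is within $Ce^{-cT}$ of $z_j$: use (11) where $w_j\ge e^{-T/2}$, and the boundedness of $\vartheta$ elsewhere. Hence $z_j$ is Hölder. On $\Omega_j$ it equals $\Theta_0$, which is one-to-one there, and on every other component it vanishes.

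*Step 4: the fibers.* Let $F_*$ collect all the functions $u_i$, $y_i$ and $z_j$. By (9) and (12), it is a Hölder immersion into a quadratic system of real dimension at most
$$(q'-1)(2n+1)+2q'\le2q(2n+3).$$

A state that is not chain recurrent has its $\alpha$- and $\omega$-limit sets in different components, so some $t_i$ is finite. Then $u_i\in(0,1)$ determines $t_i$, and $y_i$ determines the crossing point. Together they determine the state.

On $\Omega_j$, all $y_i$ vanish, and $u_i$ equals $1$ for $i<j$ and $0$ for $i\ge j$. This identifies the component. By Step 3, $F_*$ is one-to-one on each simple component and constant on each of the others.

Finally, suppose $q=1$ and the component is simple. If $\partial\mathcal X=\emptyset$, then (12) is already linear and there are no other coordinates. Otherwise $q'=2$, and $u_1$ is bounded away from $1$ on $\mathcal X$. The Hölder functions
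$$\frac{u_1}{1-u_1},\qquad\frac{y_1}{(1-u_1)^2},\qquad\frac{z_1}{1-u_1}$$
(the last only for a closed orbit) determine $F_*$. They evolve linearly, with eigenvalues $-1$, $-1$ and $\mathrm i\omega_1$ respectively. $\square$
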